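\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Consistent Coordinates on Phylogenetic Tree Space\\
Require $N\log_2 N-\Theta(N)$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Path Hamiltonian Monte Carlo (PPHMC) samples phylogenetic trees with $N$ leaves, and its analysis assumes that the $2N-3$ branch lengths can be numbered so that the numberings agree wherever two orthants of tree space meet.
We show that this is impossible for $N\ge5$, and that the least number of coordinates that makes it possible lies between $N\log_2N-3N$ and $N\log_2N-0.91N+1$.
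This number is the chromatic number of the compatibility graph of splits, for which the earlier lower and upper bounds had leading terms $N\ln N$ and $N\log_2N$.
If only the edges with at least $m$ leaves on each side are numbered, the same bounds hold with $\log_2(N/m)$ in place of $\log_2N$, and for $N/4\le m\le N/2$ the answer is exactly $2N-4m+1$.
These results limit the parameterizations of tree space; they do not show that the sampler is incorrect.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo \citep{duane87,neal11} pairs each coordinate of the state with a momentum.
To use it in phylogenetics, one must decide what the coordinates of a tree are.
Each topology on $N$ leaves has its own $2N-3$ branch lengths, and the resulting orthants are glued into the tree space of \citet{bhv01}.
Probabilistic Path Hamiltonian Monte Carlo \citep[PPHMC;][]{dinh17} runs on this space by choosing a random orthant at each boundary.
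Its analysis starts from the assumption that a point lying in two orthants has the same coordinate vector in both (their Assumption~2.1).
Tree space then folds onto a single orthant, where the theory of reflective HMC \citep{afshar15} is available.

However, such a folding is expensive.
The appendix of \citet{dinh17} offers two coordinate systems.
The first gives every bipartition of the leaves its own coordinate; it is consistent, but has about $2^{N-1}$ dimensions.
The second has $2N-3$ dimensions and passes the index of a collapsing edge to the edge that replaces it.
As we will see, the numbering it produces depends on the route by which a tree was reached, so it does not satisfy the assumption.
We therefore ask how far the exponential dimension can be reduced without losing consistency, and write $d_N$ for the least possible dimension.

This turns out to be a graph coloring problem.
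The graph was studied as the \emph{non-crossing graph} by \citet{lss06}, and as the \emph{total Kneser graph} by \citet{ggv18}, who used it to color curves on surfaces.
In our notation, both papers give
\[
N\ln N-O(N)\;\le\; d_N\;\le\; N\log_2N+O(N).
\]
To our knowledge the factor $\ln 2$ between these bounds has not been reduced.
The lower bound is the fractional chromatic number, which is known exactly \citep[Theorem~2.3]{ggv18}.
No argument that weights the vertices and bounds the weight of a color class can improve it.

In this paper, we close the gap in the leading term by proving that
\begin{equation}\label{eq:intro}
N\log_2N-3N\;\le\; d_N\;\le\; N\log_2N-0.91N+1 .
\end{equation}
The lower bound is the main result.
We first treat colorings in which the clades of each color share a leaf, and show that they obey a Kraft inequality; this is the source of the base $2$.
We then reduce a general coloring to this case by sampling a fifth of the leaves and setting some of them aside.
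A spectral inequality shows that the leaves set aside are paid for by colors that vanish from the sample.
The upper bound refines the coloring of \citet{ggv18} on the most balanced splits, and a separate topological argument shows that the refinement is exactly optimal on those splits.
As a consequence of \eqref{eq:intro}, we also find how many tree metrics are needed to add up to the weighted Robinson--Foulds distance, up to $O(N)$.

\section{Mathematical framework}

\subsection{Splits and tree space}

A \emph{split} of $[N]=\{1,\dots,N\}$ is an unordered partition $A|A^c$ into two nonempty \emph{sides}.
Two distinct splits are \emph{compatible} if a side of one is properly contained in a side of the other.
Deleting an edge of a tree with leaf set $[N]$ produces a split, and we identify a bifurcating topology $\tau$ with its set of $2N-3$ splits.
A set of splits is contained in some topology if and only if its members are pairwise compatible \citep{buneman71,semple03}.
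Two topologies are \emph{adjacent} if they differ in one split, that is, by a nearest neighbor interchange (NNI).
Any two topologies are joined by a sequence of NNI moves \citep{robinson71}.

For $N\ge4$, tree space $\mathcal T_N$ is the set of nonnegative vectors $q=(q_s)$, indexed by splits, whose support is pairwise compatible.
The orthant $O_\tau$ consists of the vectors supported on $\tau$.
If pendant edges have a minimum length, as in \citet{dinh17}, then $q_s$ records the excess over that minimum.

\subsection{Coordinate systems on tree space}

A \emph{coordinate system of dimension $d$} is a family of injections $\iota_\tau:\tau\to[d]$, one for each topology.
It represents $q\in O_\tau$ by the vector $\sum_{s\in\tau}q_s e_{\iota_\tau(s)}\in\R^d_{\ge0}$, where $e_i$ denotes a standard basis vector.
The system is \emph{consistent} if, for all $\tau$ and $\tau'$, the two representations of each point of $O_\tau\cap O_{\tau'}$ agree.
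Thus $d_N$ is the least dimension of a consistent system, and Assumption~2.1 of \citet{dinh17}, applied to branch lengths on $\mathcal T_N$, says that $d_N=2N-3$.

The obstruction is already visible for $N=5$, where the internal splits form the Petersen graph \citep{bhv01}.
Name an internal split by its two-leaf side, and list the two internal splits of a topology in the order of their indices.
Passing indices along five NNI moves gives
\begin{equation}\label{eq:pentagon}
(12,34)\to(15,34)\to(15,23)\to(45,23)\to(45,12)\to(34,12).
\end{equation}
We are back at the first topology with its two indices exchanged.
This is the familiar pentagon swap for labelled triangulations \citep[see][]{bose18}.

The example does not prevent PPHMC from being run.
At a facet only one edge is replaced, so its momentum can be handed to the new edge without any global numbering.
What fails is the existence of a single projection of $\mathcal T_N$ onto $\R_{\ge0}^{2N-3}$ by branch lengths.
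Arguments that use this projection have to be read along a fixed sequence of topologies.

\subsection{Coordinates as colorings}

For integers $1\le m\le N/2$, let $G(N,m)$ be the graph whose vertices are the splits with at least $m$ leaves on each side, and whose edges join compatible splits.
Write $\chi(N,m)$ for its chromatic number.
It counts the indices needed to number the edges with at least $m$ leaves on each side, when a split must have the same index in every tree.

\begin{Lemma}\label{lem:color}
For $N\ge4$ we have $d_N=\chi(N,1)=N+\chi(N,2)$.
The value of $d_N$ is unchanged if consistency is required only for adjacent topologies.
\end{Lemma}

The proofs of all lemmas and propositions are in the Appendix.
We use the convention $0\log_20=0$.

\section{The dimension of a consistent coordinate system}

For the lower bound it is convenient to root the trees at one leaf and to color clades.
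Let $X$ be a finite set.
An \emph{$m$-coloring on $X$} assigns a color to each subset of $X$ with at least $m$ elements, in such a way that two distinct sets of the same color are neither nested nor disjoint.
A color \emph{appears in} $Y\subseteq X$ if it is the color of some subset of $Y$.
An $m$-coloring on $X$ restricts to one on each $Y\subseteq X$, and no color appears in two disjoint sets.

\subsection{Properties of the color classes}

Call an $m$-coloring \emph{centered} if for each color we can choose a \emph{center}, an element of $X$ that belongs to every set of that color.
Centered colorings satisfy an analog of Kraft's inequality for prefix codes.

\begin{Lemma}[Kraft inequality]\label{lem:kraft}
In a centered $m$-coloring on $X$, let $L_x$ be the number of colors that appear in $X$ and have center $x$.
Then
\[
\sum_{x\in X}2^{-L_x}<m .
\]
In particular, at least $|X|\log_2(|X|/m)$ colors appear in $X$.
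\end{Lemma}

A general color class need not have a center, but it is \emph{intersecting}: its members are nonempty and any two of them meet.
For such a family $\mathcal F$ and a set $W\subseteq X$, let $\kappa_{\mathcal F}(W)$ be the least size of a set $T\subseteq W$ that meets every member of $\mathcal F$ contained in $W$.
Thus $\kappa_{\mathcal F}(W)=0$ if $W$ contains no member.
Otherwise, removing $\kappa_{\mathcal F}(W)-1$ suitable elements from $W$ leaves a center for all remaining members.

\begin{Lemma}[Cost of centering]\label{lem:cover}
Let $\mathcal F$ be an intersecting family of subsets of $X$, and let $W$ contain each element of $X$ independently with probability $1/5$.
Then
\begin{equation}\label{eq:cover}
\mathbb P\big(\kappa_{\mathcal F}(W)\ge1\big)+5\,\E\big(\kappa_{\mathcal F}(W)-1\big)_+\;\le\;\frac15 .
\end{equation}
\end{Lemma}

Without its second term, \eqref{eq:cover} is the Erd\H{o}s--Ko--Rado theorem for product measure.
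Our proof uses the eigenvalue method in the form developed by \citet{friedgut08} for $t$-intersecting families and their stability.
The point of the second term is that the expected number of removals is charged linearly to the slack in that theorem.
We can therefore sum over all colors without losing a factor.

\subsection{A lower bound with the optimal leading constant}

\begin{Theorem}\label{thm:rooted}
For every $m\ge1$, an $m$-coloring on a set of $n$ elements uses at least
$n\log_2\frac{n}{6m}$ colors.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rooted}]
We use induction on $n$, the case $n=0$ being trivial.
Take an $m$-coloring on $X=[n]$ with $K$ colors, and write $\kappa_c$ for the function $\kappa_{\mathcal F}$ of the class of color $c$.

Fix $W\subseteq X$.
For each color $c$ that appears in $W$, choose a set $T_c\subseteq W$ of size $\kappa_c(W)$ that meets every subset of $W$ of color $c$.
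Put
\[
D=\bigcup_c\big(T_c\setminus\{\max T_c\}\big),\qquad u=|W\setminus D|,\qquad v=|D| .
\]
Then $v\le\sum_c(\kappa_c(W)-1)_+$.

Every subset of $W\setminus D$ of color $c$ contains $\max T_c$.
The coloring is thus centered on $W\setminus D$, and by Lemma~\ref{lem:kraft} at least $u\log_2(u/m)$ colors appear there.
The element $n$ is not in $D$, so $v<n$, and by induction at least $v\log_2(v/(6m))$ colors appear in $D$.
No color appears in both of these disjoint sets.
Hence
\begin{align*}
\sum_c\Big[\mathbf 1\{\kappa_c(W)\ge1\}+5(\kappa_c(W)-1)_+\Big]
&\ge u\log_2\frac um+v\log_2\frac{v}{6m}+5v\\
&= u\log_2\frac um+v\log_2\frac{v}{3m/16}\\
&\ge |W|\log_2\frac{|W|}{19m/16},
\end{align*}
where the last step is the log-sum inequality
$u\log\frac u\alpha+v\log\frac v\beta\ge(u+v)\log\frac{u+v}{\alpha+\beta}$.

Now let $W$ be random as in Lemma~\ref{lem:cover}.
The left side has expectation at most $K/5$.
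The right side is convex in $|W|$, and $\E|W|=n/5$.
Jensen's inequality gives
\[
\frac K5\;\ge\;\frac n5\log_2\frac{n}{95m/16}.
\]
Since $95/16<6$, the induction is complete.
\end{proof}

\subsection{An economical coordinate system}

The coloring of \citet[Theorem~2.5]{ggv18} spends $N$ colors each time the size of the smaller side doubles.
The last range of sizes, which ends at $N/2$, is usually incomplete.
We color it more cheaply by adapting a homomorphism between Kneser graphs due to \citet{stahl76}.

\begin{Proposition}\label{prop:upper}
Let $1\le m\le N/2$ and $j=\lceil\log_2(N/m)\rceil$. Then
$\chi(N,m)\le jN-2^jm+1$.
\end{Proposition}

For $m=1$ this is $N\lceil\log_2N\rceil-2^{\lceil\log_2N\rceil}+1$, which is also the worst-case number of comparisons made by merge sort on $N$ items.

No further saving is possible on the last range taken alone.
When $m<N/2$, the theorem of \citet{lovasz78} shows that the splits whose smaller side has exactly $m$ leaves need $N-2m+2$ colors.
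Including the more balanced splits nearly doubles this number, because two colors can then be made to share one coordinate of a Borsuk--Ulam test map.

\begin{Proposition}\label{prop:top}
For $1\le m\le N/2$ we have $\chi(N,m)\ge 2N-4m+1$.
\end{Proposition}

We can now assemble the results.

\begin{Theorem}[Dimension of consistent coordinates]\label{thm:main}
Let $N\ge4$ and $1\le m\le N/2$.
\begin{enumerate}
\item[(a)] We have
\[
N\log_2\frac Nm-3N\;\le\;\chi(N,m)\;\le\;N\log_2\frac Nm-0.91N+1 .
\]
In particular, $d_N$ satisfies \eqref{eq:intro}.
\item[(b)] If $m\ge N/4$, then $\chi(N,m)=2N-4m+1$.
\item[(c)] We have $d_N\ge3N-7$, with equality for $4\le N\le8$.
Hence a consistent system of dimension $2N-3$ exists only for $N=4$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take a proper coloring of $G(N,m)$ and let $X=[N-1]$.
Give a set $A\subseteq X$ with $m\le|A|\le N-m$ the color of the split $A\,|\,[N]\setminus A$.
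Distinct sets that are nested or disjoint define distinct compatible splits, so they receive different colors.
Use one new color for each of the $m-1$ sizes $N-m+1,\dots,N-1$.
Sets of these sizes have more than $N/2$ elements and therefore intersect.
We have obtained an $m$-coloring on $X$, and Theorem~\ref{thm:rooted} yields
\begin{equation}\label{eq:fine}
\chi(N,m)\;\ge\;(N-1)\log_2\frac{N-1}{6m}-(m-1).
\end{equation}

The lower bound in (a) is trivial for $N\le8m$, so suppose $m<N/8$.
The function $x\log_2(x/(6m))$ is convex, and its derivative at $N$ is
\[
\log_2\frac{eN}{6m}\le\frac{N}{6m}\log_2e<\frac N4 .
\]
The right side of \eqref{eq:fine} is therefore at least
$N\log_2(N/m)-(\log_26+\frac14+\frac18)N$, and the constant in parentheses is less than $3$.

For the upper bound, the maximum of $jN-2^jm$ over real $j$ is attained at $2^j=N/(m\ln2)$.
It equals $N\log_2(N/m)-\gamma N$, where $\gamma=1/\ln2+\log_2\ln2=0.913\ldots$, so Proposition~\ref{prop:upper} applies.
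The statement about $d_N$ follows from Lemma~\ref{lem:color}.

(b) For $2m\le N\le4m$ the bounds of Propositions~\ref{prop:upper} and~\ref{prop:top} coincide.

(c) By Lemma~\ref{lem:color} and Proposition~\ref{prop:top}, $d_N=N+\chi(N,2)\ge3N-7$.
Part (b) gives equality for $N\le8$.
\end{proof}

\section{Examples}

\subsection{Particular numbers of leaves}

For $N=4,5,6,7,8$ we have $d_N=5,8,11,14,17$.
Table~\ref{tab} evaluates the bounds in three cases, including the $41$ leaves of the empirical data set analyzed by \citet{dinh17}.
The bound \eqref{eq:fine} overtakes the fractional chromatic number at about $280$ leaves, so the earlier lower bound remains the better one for trees of moderate size.

\begin{table}[h]
\centering
\begin{tabular}{rr|rr|rr}
 & & \multicolumn{2}{c|}{\citet{ggv18}} & \multicolumn{2}{c}{This paper}\\
$N$ & $2N-3$ & lower & upper & lower & upper\\ \hline
8 & 13 & 16 & 17 & 17 & 17\\
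41 & 79 & 148 & 206 & 116 & 183\\
1024 & 2045 & 6980 & 9217 & 7585 & 9217
\end{tabular}
\caption{Bounds on $d_N$.
The middle columns evaluate Theorems~2.3 and~2.5 of \citet{ggv18}.
The last two evaluate the larger of \eqref{eq:fine} and $3N-7$, and Proposition~\ref{prop:upper}.}
\label{tab}
\end{table}

\subsection{The weighted Robinson--Foulds distance}

The number $d_N$ also has a meaning that does not mention indices.
The weighted Robinson--Foulds distance on $\mathcal T_N$ is $\rho(q,q')=\sum_s|q_s-q'_s|$ \citep{rf79}.
Embeddings into products of trees are known to be governed by graph colorings \citep[see][]{chepoi13}, and here that principle takes the following form.

\begin{Proposition}\label{prop:rf}
The space $(\mathcal T_N,\rho)$ embeds isometrically in a product of $d$ metric trees, with the sum metric, if and only if $d\ge d_N$.
\end{Proposition}

By Theorem~\ref{thm:main}, the least number of factors is $N\log_2N-\Theta(N)$.

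\section{Conclusion}

The consistency assumption behind PPHMC cannot be met with one coordinate per edge once there are five leaves.
The exponential coordinate system indexed by splits can be compressed to $N\log_2N-\Theta(N)$ dimensions and no further.
This determines the leading term of the chromatic number of the total Kneser graph, and shows that its ratio to the fractional chromatic number tends to $1/\ln2$.
We have not determined the linear term.
Proposition~\ref{prop:upper} is exact for $N\le4m$, and for $m=1$ with $N\le8$; we do not know whether it is always exact.
The first value left open by our bounds is $d_9\in\{20,21\}$.
It would also be useful to know how many coordinates are needed when consistency is required only on the topologies that carry most of a posterior distribution.

\section{Appendix}

\subsection{Coordinates, colorings and embeddings}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
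A proper coloring $c$ of $G(N,1)$ with colors in $[d]$ is injective on each topology.
Its restrictions $\iota_\tau=c|_\tau$ form a consistent system.

Conversely, suppose that a system of dimension $d$ is consistent for adjacent topologies.
If $\tau$ and $\tau'$ are adjacent and both contain $s$, then comparing their representations of the point $e_s$ shows that $\iota_\tau(s)=\iota_{\tau'}(s)$.
A topology containing $s=A|A^c$ is a pair of rooted bifurcating trees, one on $A$ and one on $A^c$.
By NNI connectivity on each side, with the root treated as an extra leaf, any two such topologies are joined by NNI moves that keep $s$.
Thus $c(s)=\iota_\tau(s)$ does not depend on $\tau$.
Two compatible splits lie in a common topology, so $c$ is a proper coloring.

Finally, each of the $N$ splits with a one-leaf side is compatible with every other split.
This gives $\chi(N,1)=N+\chi(N,2)$.
\end{proof}

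\begin{proof}[Proof of Proposition~\ref{prop:rf}]
Take a proper coloring of $G(N,1)$.
For each color, form a metric tree by gluing one ray for each split of that color at a common origin.
A point $q\in\mathcal T_N$ has $q_s>0$ for at most one split $s$ of that color.
Send $q$ to the point at distance $q_s$ along the ray of $s$, or to the origin if there is no such split.
The distance between the images of $q$ and $q'$ is the sum of $|q_s-q_s'|$ over the splits of that color.
Summing over colors gives $\rho$.

Conversely, let $(f_1,\dots,f_d)$ be an isometric embedding.
Color each split $s$ by an index $i$ with $f_i(e_s)\ne f_i(0)$.
Suppose that compatible splits $s\ne s'$ both receive color $i$.
Under $\rho$, the points $e_s$ and $e_{s'}$ lie between $0$ and $e_s+e_{s'}$, while $0$ lies between $e_s$ and $e_{s'}$.
Equality in the triangle inequality for a sum metric forces equality in each factor.
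So $f_i(e_s)$ and $f_i(e_{s'})$ lie on the unique geodesic from $f_i(0)$ to $f_i(e_s+e_{s'})$, and the endpoint $f_i(0)$ lies between them.
One of them must then equal $f_i(0)$, a contradiction.
The coloring is therefore proper, and $d\ge d_N$ by Lemma~\ref{lem:color}.
\end{proof}

\subsection{Properties of the color classes}

\begin{proof}[Proof of Lemma~\ref{lem:kraft}]
For $x\in B\subseteq X$, let $L_x(B)$ be the number of colors with center $x$ that appear in $B$, and put
\[
Z(B)=\sum_{x\in B}2^{-L_x(B)} .
\]
Each $L_x(B)$ is nondecreasing in $B$.
Suppose that $Z(B)\ge m$ for some $B$, and take such a $B$ of least size.
Then $|B|\ge m$, so $B$ has a color.
Let $a\in B$ be the center of that color, and write $w_x=2^{-L_x(B)}$.
Note that $w_a\le1/2$.

The color of $B$ appears in no proper subset of $B$.
Thus, for $b\in B\setminus\{a\}$, we have $L_a(B\setminus\{b\})\le L_a(B)-1$ and
\[
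Z(B\setminus\{b\})\ge Z(B)-w_b+w_a .
\]
By minimality of $B$, it follows that $w_b>w_a$ for every such $b$.
All weights are powers of two, so each $w_b$ is an even multiple of $w_a$, and $Z(B)$ is an odd multiple of $w_a$.
The integer $m$ is an even multiple of $w_a$.
Hence $Z(B)\ge m+w_a$, and
\[
Z(B\setminus\{a\})\ge Z(B)-w_a\ge m .
\]
This contradicts minimality, so $Z(X)<m$.

If $X$ is nonempty and $K=\sum_xL_x$, convexity gives $|X|\,2^{-K/|X|}\le Z(X)<m$.
This is the last assertion, which is trivial for empty $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
All expectations and norms refer to the law of $W$.

\emph{Step 1: a spectral inequality.}
Let $\phi_x(W)=2$ if $x\in W$ and $\phi_x(W)=-1/2$ otherwise.
These variables are independent with mean $0$ and variance $1$, so the products $\phi_S=\prod_{x\in S}\phi_x$ form an orthonormal basis.
Write $\hat f(S)=\E[f\phi_S]$ and $f^{\ge t}=\sum_{|S|\ge t}\hat f(S)\phi_S$.

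Let $t\ge1$, and let $f,g$ be functions such that $|W\cap W'|\ge t$ whenever $f(W)g(W')\ne0$.
Put $b_k=\sum_{|S|=k}\hat f(S)\hat g(S)$.
If $W'$ is an independent copy of $W$, then
\[
Q(\lambda):=\sum_{k\ge0}b_k\lambda^k
=\E\Big[f(W)g(W')\prod_{x\in X}\big(1+\lambda\phi_x(W)\phi_x(W')\big)\Big].
\]
Each $x\in W\cap W'$ contributes the factor $1+4\lambda$, so $(1+4\lambda)^t$ divides $Q$.
Applying $(\lambda\,d/d\lambda)^i$ for $0\le i<t$ and setting $\lambda=-1/4$, we obtain
\begin{equation}\label{eq:vanish}
\sum_{k\ge0}b_kP(k)(-1/4)^k=0
\qquad\text{for every polynomial $P$ of degree less than $t$.}
\end{equation}
Take $P(k)=\prod_{i=1}^{t-1}(1-k/i)$.
It equals $1$ at $k=0$, vanishes at $k=1,\dots,t-1$, and has absolute value $\binom{k-1}{t-1}$ for $k\ge t$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:spectral}
\E f\cdot\E g=b_0\le\theta_t\,\|f^{\ge t}\|_2\,\|g\|_2,
\qquad\text{where }\ \theta_t=\max_{k\ge t}\binom{k-1}{t-1}4^{-k}.
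\end{equation}

The ratio of consecutive terms in this maximum is $k/(4(k-t+1))\le t/4$.
Hence $\theta_2=1/16$ and $\theta_3=1/64$.
Also, for $k\ge t+1$,
\[
\binom{k-1}{t}4^{-k}=\sum_{i=t}^{k-1}\binom{i-1}{t-1}4^{-i}\,4^{-(k-i)}\le\frac{\theta_t}3 ,
\]
so $\theta_{t+1}\le\theta_t/3$.
Therefore
\begin{equation}\label{eq:sums}
\sum_{j\ge2}\theta_j^2\le\frac1{256}+\frac98\cdot\frac1{4096},
\qquad
\sum_{j\ge2}\theta_{2j-1}\le\frac98\cdot\frac1{64}.
\end{equation}

\emph{Step 2: large covers force large intersections.}
Write $\kappa=\kappa_{\mathcal F}$.
For $i,j\ge1$ we claim that
\begin{equation}\label{eq:inter}
\kappa(W)\ge i\ \text{ and }\ \kappa(W')\ge j
\quad\Longrightarrow\quad |W\cap W'|\ge i+j-1 .
\end{equation}
Otherwise $W\cap W'=I\cup J$ with $|I|<i$ and $|J|<j$.
Both $W\setminus I$ and $W'\setminus J$ then contain a member of $\mathcal F$.
These two sets are disjoint, which is impossible.

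\emph{Step 3: the slack controls the higher Fourier levels.}
Let $f_j=\mathbf 1\{\kappa\ge j\}$ and $a_j=\E f_j$, and put
\[
a=a_1,\qquad \delta=\tfrac15-a,\qquad V=\|f_1^{\ge2}\|_2^2 .
\]
If $a=0$ there is nothing to prove, so assume $a>0$.
Apply \eqref{eq:vanish} with $f=g=f_1$, $t=1$ and $P=1$.
Here every $b_k$ is nonnegative, $b_0=a^2$ and $b_1=a-a^2-V$.
Since $(-1/4)^k\ge-1/64$ for $k\ge2$,
\[
0\ge a^2-\frac{a-a^2-V}{4}-\frac V{64}=-\frac54a\delta+\frac{15}{64}V .
\]
Thus $\delta\ge0$ and $V\le\frac{16}3a\delta$.

\emph{Step 4: summing the tail.}
Let $j\ge2$.
By \eqref{eq:inter}, we may apply \eqref{eq:spectral} to $(f_1,f_j)$ with $t=j$, and to $(f_j,f_j)$ with $t=2j-1$.
This gives $aa_j\le\theta_j\sqrt{Va_j}$ and $a_j^2\le\theta_{2j-1}a_j$.
With Step 3, we deduce that
\[
aa_j\le\tfrac{16}3\theta_j^2\,\delta
\qquad\text{and}\qquad
\delta a_j\le\theta_{2j-1}\,\delta .
\]
Add these inequalities, use $a+\delta=1/5$, and sum over $j$ with \eqref{eq:sums}:
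\[
\frac15\sum_{j\ge2}a_j\le\Big(\frac1{48}+\frac3{2048}+\frac9{512}\Big)\delta
=\frac{245}{6144}\,\delta\le\frac{\delta}{25}.
\]
Since $\sum_{j\ge2}a_j=\E(\kappa-1)_+$, we conclude that $a+5\,\E(\kappa-1)_+\le a+\delta=1/5$.
\end{proof}

\subsection{Construction of the coordinate system}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: one range of sizes.}
Let $\ell\ge1$ satisfy $2\ell-1<N/2$, and consider the splits whose smaller side $A$ has $\ell\le|A|<2\ell$.
Following \citet{ggv18}, color such a split by the $(2\ell-|A|)$-th smallest element of $A$.
Two smaller sides cannot cover $[N]$, so their splits are compatible only if they are disjoint or nested.
Sides of the same color $a$ both contain $a$, so they are not disjoint.
If $A\subsetneq B$ both had color $a$, then the rank of $a$ in $B$ would be at least its rank in $A$, whereas $2\ell-|B|<2\ell-|A|$.
Thus $N$ colors suffice for this range.

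\emph{Step 2: $\chi(N+2,M+1)\le\chi(N,M)$ for $1\le M\le N/2$.}
We apply the map of \citet{stahl76} to sets of all sizes at once.
For a side $A\subseteq[N+2]$ of a vertex of $G(N+2,M+1)$, let $A'=A\cap[N]$ and $z(A)=|A\setminus A'|$, and define
\[
\varphi(A)=
\begin{cases}
A'\setminus\{\max A'\}, & z(A)=0,\\
A', & z(A)=1,\\
A'\cup\{\max([N]\setminus A')\}, & z(A)=2.
\end{cases}
\]
Then $|\varphi(A)|=|A|-1$ and $\varphi([N+2]\setminus A)=[N]\setminus\varphi(A)$.
Hence $\varphi$ sends vertices of $G(N+2,M+1)$ to vertices of $G(N,M)$.

Let $A\subsetneq B$, so that $z(A)\le z(B)$.
If $z(A)\le1\le z(B)$, then $\varphi(A)\subseteq A'\subseteq B'\subseteq\varphi(B)$.
If $z(A)=z(B)=0$, each element of $\varphi(A)$ lies in $B$ and is smaller than $\max B$, so again $\varphi(A)\subseteq\varphi(B)$.
The case $z(A)=z(B)=2$ follows by taking complements.
The inclusion is proper because the sizes differ.
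Thus $\varphi$ sends edges to edges, and proper colorings pull back along it.

\emph{Step 3: $\chi(N,M)\le2N-4M+1$ for $2M\le N\le4M$.}
Put $r=N-2M$.
Distinct splits into two equal halves are never compatible, which settles the case $r=0$.
For $r\ge1$, let $M_0=\lceil r/2\rceil\le M$ and $N_0=2M_0+r$.
Repeated use of Step 2 gives $\chi(N,M)\le\chi(N_0,M_0)$.
If $r$ is odd, then $N_0=4M_0-1=2r+1$, and Step 1 with $\ell=M_0$ colors all of $G(N_0,M_0)$.
If $r$ is even, then $N_0=4M_0=2r$, and we need one more color for the splits into equal halves.
In both cases $2r+1$ colors suffice.

\emph{Step 4: all sizes.}
If $j=1$, then $N=2m$ and one color suffices, as claimed.
Otherwise let $M=2^{j-2}m$, so that $2M<N\le4M$.
Apply Step 1 with $\ell=2^im$ for $0\le i<j-2$, and Step 3 to the remaining splits, using disjoint sets of colors.
The total is
\[
(j-2)N+2N-4M+1=jN-2^jm+1 .\qedhere
\]
\end{proof}

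\subsection{Optimality on balanced splits}

We use the Borsuk--Ulam theorem in the following form: every continuous odd map from the unit sphere $S^r\subset\R^{r+1}$ to $\R^r$ has a zero.
Placing the leaves in general position to obtain the sphere is in the spirit of \citet{barany78}.

\begin{proof}[Proof of Proposition~\ref{prop:top}]
Let $r=N-2m$.
The case $r=0$ is trivial, so suppose that $r\ge1$ and that $G(N,m)$ has a proper coloring with colors $\alpha_1,\beta_1,\dots,\alpha_r,\beta_r$.
Let $\mathcal A$ be the family of sets $A\subseteq[N]$ with $m\le|A|\le N-m$, and give each the color of its split.
Complementary sets have the same color, and properly nested sets have different colors.
Write $k(A)=k$ if $A$ has color $\alpha_k$ or $\beta_k$.

\emph{Step 1: signs.}
For $A$ of color $\alpha_k$, put $\sigma(A)=1$ if $A$ is contained in a set of color $\beta_k$, and $\sigma(A)=-1$ if $A$ contains one.
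For $A$ of color $\beta_k$, put $\sigma(A)=1$ if $A$ contains a set of color $\alpha_k$, and $\sigma(A)=-1$ if $A$ is contained in one.
In each definition the two cases exclude each other, since sets of one color are not nested.
Taking complements exchanges the two cases.
If neither applies to $A$, then neither applies to $A^c$, and we put $\sigma(A)=1$ when $1\in A$ and $\sigma(A)=-1$ otherwise.
By construction,
\begin{equation}\label{eq:sign}
\sigma(A^c)=-\sigma(A),\qquad\text{and}\qquad
\sigma(A)=\sigma(B)\ \text{ whenever $A\subseteq B$ and $k(A)=k(B)$.}
\end{equation}

\emph{Step 2: a sphere of chains.}
For $z\in S^r$ and $i\in[N]$, let $y_i(z)=\sum_{h=1}^{r+1}z_h\,i^h$.
For $A\in\mathcal A$, define the continuous function
\[
g_A(z)=\Big(\min_{i\in A}y_i(z)-\max_{i\notin A}y_i(z)\Big)_+ .
\]
Then $g_A(-z)=g_{A^c}(z)$.
The sets $A$ with $g_A(z)>0$ are superlevel sets of $y(z)$, so they form a chain.

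This chain is nonempty.
Order the values as $y_{(1)}\ge\dots\ge y_{(N)}$.
A nonconstant polynomial of degree at most $r+1$ takes each value at most $r+1$ times, so the $r+2$ numbers $y_{(m)},\dots,y_{(N-m+1)}$ are not all equal.
Hence $y_{(h)}>y_{(h+1)}$ for some $m\le h\le N-m$.
The indices of the $h$ largest values form a set $A\in\mathcal A$ with $g_A(z)>0$.

\emph{Step 3: the test map.}
Define $\Phi:S^r\to\R^r$ by
\[
\Phi(z)=\sum_{A\in\mathcal A}\sigma(A)\,g_A(z)\,e_{k(A)} .
\]
This map is continuous, and it is odd by the first part of \eqref{eq:sign}.
For each $z$, the nonzero terms are indexed by a nonempty chain.
By the second part of \eqref{eq:sign}, terms in the same coordinate have the same sign.
Thus $\Phi$ has no zero, contradicting the Borsuk--Ulam theorem.
We conclude that $\chi(N,m)\ge2r+1$.
\end{proof}

\end{document}
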